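# Asymptotic Active Learning of Linear Separators Far from the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear separators can be actively learned at an exponential rate when the data are nearly uniform on the unit sphere. We determine how far this assumption can be relaxed. For *every* distribution whose support is the sphere and every target that cuts the sphere, the error after $m$ labels is eventually at most $2^{-\Omega(m/d)}$ plus the mass within distance $2^{-2^{\Omega(m/d)}}$ of the target hyperplane. In particular, finite entropy suffices for the optimal label complexity $O(d\log(1/\epsilon))$, up to an additive term independent of $\epsilon$. We show that the double exponential cannot be improved, and obtain the exact integrability condition on the density that guarantees an exponential rate.

## 1 Introduction

An active learner sees many unlabeled examples and pays only for the labels it requests. Balcan, Even-Dar, Hanneke, Kearns, Mansour and Wortman [1] proposed to measure this cost asymptotically, for a fixed target, without asking the learner to certify its accuracy. Their central example is the class of non-homogeneous linear separators under the uniform distribution on the unit sphere. It requires $\Omega(1/\epsilon)$ labels in the worst case, yet each fixed target can be learned with $\gamma\cdot\mathrm{polylog}(1/\epsilon,1/\delta)$ labels, where $\gamma$ depends on the target [1, Theorem 4.1]. The same holds for densities within a constant factor of uniform.

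Some assumption on the distribution is needed [1, 2], and it is natural to ask how weak it can be. In this paper we fix the support and let the mass be spread over it arbitrarily. Our results are as follows.

1. We give an algorithm that knows only the support and learns with
$$O\big(d\log(1/\epsilon)+d\log\log(1/t_\epsilon)\big)+\gamma\ln(e/\delta)$$
labels. Here $t_\epsilon$ is the width of a slab of mass at most $\epsilon/2$ around the target, and the constant in the $O$ is absolute. The bound holds on any compact support that the target crosses transversally, including spheres and convex bodies (Theorem 4.1). The double logarithm is necessary already on the sphere, and for general supports so is the factor $d$ in front of it (Theorem 4.4).

2. We find the exact integrability condition for exponential rates. Let $d\ge3$ and let $\Psi\geq 1$ be nondecreasing. Linear separators are learnable at an exponential rate under all positive densities $\rho$ on the sphere with $\int\rho\,\Psi(\rho)<\infty$ *if and only if* there is an $a>0$ such that $\Psi(u)\ge\exp((\ln\ln u)^a)$ for all large $u$ (Theorems 4.2 and 4.5). Finite entropy is the case $a=1$.

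3. The need for a condition depends on the shape of the support. The same threshold holds on the ball. On a polytope, every positive density admits an $O(\log(1/(\epsilon\delta)))$ bound, with a constant depending only on the polytope (Theorem 4.3).

As in [1], we count only labels. We do not bound running time or the number of unlabeled examples, and we do not optimize $\gamma$.

The closest previous result is due to Sharma [16]. It gives $O(d\log^3d\,\log(d/(\epsilon\delta)))$ labels when the support is all of $\mathbb R^d$ and hyperplanes have no mass. The pool can then simulate arbitrary membership queries. This is impossible for non-homogeneous separators on a bounded support, and our lower bounds show that no such theorem holds on the sphere.

## 2 Earlier Analyses of Linear Separators

The proof in [1, 2] bounds the disagreement coefficient of a target by $O(\sqrt d/\lambda)$, where $\lambda$ is the mass of its smaller class. This quantity multiplies the dependence on $\epsilon$. Friedman [7] and Hanneke [9] bound the coefficient for other distributions, under boundedness and continuity assumptions on the density. Sharper results are known for homogeneous separators under log-concave distributions [3]. Without any assumption, $o(1/\epsilon)$ labels suffice [2, 8], and this is essentially optimal [2, 10].

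A second line of work allows membership queries anywhere in $\mathbb R^d$. Hopkins, Kane, Lovett and Mahajan [12] show that $O(d\log^2d\,\log(d/(\epsilon\delta)))$ queries then suffice under every distribution, and Sharma's theorem builds on their algorithm. When queries are confined to the support, the direct approach is to find the target's parameters to within $t_\epsilon$ by binary search. This costs about $d\log(1/t_\epsilon)$ labels (compare the directional search of [16]). Finite entropy allows $t_\epsilon$ to be nearly as small as $e^{-1/\epsilon}$, and then the approach saves almost nothing over passive learning.

We instead estimate the target's value at selected examples to small *relative* accuracy. Finding the order of magnitude of a number in $[t,1]$ takes only $\log\log(1/t)$ bits. We combine this with two known ideas: the sample-and-infer rounds of Kane, Lovett, Moran and Zhang [13], and halving by membership queries, as in Hegedűs [11]. Inference from approximate margins also appears in [12].

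## 3 The PAC-Asymptotic Model

Let $D$ be a distribution whose support $S$ is a compact subset of the unit ball of $\mathbb R^d$. For an affine function $f(x)=\langle w,x\rangle+w_0$, write $\|f\|^2=|w|^2+w_0^2$. On the unit ball,
$$|f(x)|\le\sqrt2\,\|f\|,\qquad |f(x)-f(z)|\le\|f\|\,|x-z|.$$
The function $f$ labels $x$ positive if $f(x)\ge0$, and negative otherwise. Let $C$ be the class of these classifiers. Unless stated otherwise, we normalize $\|f\|=1$. For a target $f$, the error of a classifier is the probability under $D$ that it disagrees with $f$, and we put
$$\mu_f(t)=D\{x:|f(x)|\le t\}.$$

The learner has an unlimited pool of independent examples from $D$. It may request the label of any of them, and it outputs a classifier after each request. We use the following form of the definitions in [1, 2].

**Definition 1** *An algorithm has* active sample complexity *$m(\epsilon,\delta,f)$ if, for every $m\ge m(\epsilon,\delta,f)$, its output after $m$ labels has error at most $\epsilon$ with probability at least $1-\delta$. The pair $(C,D)$ is* learnable at an exponential rate *if some algorithm has active sample complexity $\gamma(f,D)\cdot\mathrm{polylog}(1/\epsilon,1/\delta)$ for all targets $f$.*

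Our general bound uses one geometric condition, which involves only the support.

**Definition 2** *A target $f$ with a zero in $S$ is* transversal *to $S$ if:*

*(i) every affine function vanishing on $S\cap\{f=0\}$ is a multiple of $f$;*

*(ii) there is $\kappa\in(0,1]$ such that, whenever $x\in S$, $|f(x)|\le\kappa$ and $|u|\le\kappa$, some $z\in S$ satisfies $f(z)=f(x)+u$ and $|z-x|\le|u|/\kappa$.*

**Lemma 1** *Let $S$ be the unit sphere with $d\ge2$, or a convex body with nonempty interior. Every $f$ that takes both strictly positive and strictly negative values on $S$ is transversal.*

**Proof:** In both cases $S\cap\{f=0\}$ affinely spans the hyperplane, which gives (i). On the sphere, $f=|w|(\cos\theta-\cos\theta_0)$, where $\theta$ is the angle to $w$ and $0<\theta_0<\pi$. The derivative in $\theta$ is bounded away from zero near $\theta_0$, so moving along a meridian gives (ii). In a convex body, choose $\kappa$ and $p,q\in S$ with $f(p)\ge3\kappa$ and $f(q)\le-3\kappa$. Moving from $x$ straight toward $p$ or $q$ gives (ii). ∎

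### 3.1 A Passive Start

We use two standard facts about a family of sets of VC dimension $v\geq 1$ [4]. It cuts out at most $(N+1)^v$ subsets of any $N$ points. Also, with probability at least $1-\delta$, every member that contains none of $N\geq 2$ independent examples has mass $O((v\log N+\log(1/\delta))/N)$. We call the second fact the *VC bound*. The class $C$ has VC dimension at most $d+1$.

**Lemma 2** *Let $f$ be transversal and let $\eta_0>0$. There is a $\gamma$ such that, for $N\ge\gamma$, with probability at least $1-e^{-N/\gamma}$, every unit affine function $g$ consistent with $N$ random labeled examples satisfies $\|g-f\|\le\eta_0$.*

**Proof:** By the VC bound, it suffices to show that the error of $g$ is bounded away from zero when $\|g-f\|>\eta_0$. Otherwise there are unit functions $g_k\to g\ne f$ whose errors tend to zero. By Fatou's lemma the open set $\{fg<0\}$ has mass zero, so $fg\ge0$ on $S$. By (ii), each zero of $f$ in $S$ is a limit of points of $S$ with $f>0$ and also of points with $f<0$. Hence $g$ vanishes there, and (i) gives $g=-f$. This contradicts $fg\ge0$. ∎

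## 4 Exponential Rates

We first prove a bound for arbitrary distributions. We then apply it to spheres and convex bodies, treat polytopes separately, and finish with lower bounds.

### 4.1 Linear Separators, Arbitrary Distributions

**Theorem 4.1** *There is an absolute constant $c>0$ such that, for every $S$, an algorithm depending only on $S$ has the following property. For every $D$ with support $S$ and every transversal target $f$, there is $\gamma=\gamma(f,D)$ such that for each $m\ge\gamma$, with probability at least $1-e^{-m/\gamma}$, the error after $m$ labels is at most*
$$2^{-cm/d}+\mu_f\big(2^{-2^{cm/d}}\big).$$
*In particular, if $0<t_\epsilon\le1/4$ and $\mu_f(t_\epsilon)\le\epsilon/2$, the active sample complexity is $O(d\log(2/\epsilon)+d\log\log(1/t_\epsilon))+\gamma\ln(e/\delta)$.*

**Proof:** It suffices to give an algorithm for a known budget $m$. We can then run it with budgets $1,2,4,\dots$, spending each budget in full, and always output the result of the last completed run. This changes only $c$ and $\gamma$. Below, "large $m$" means that $m$ exceeds a constant depending on $f$ and $D$.

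*The algorithm.* For a small absolute constant $c_1$, set
$$n=\lfloor2^{c_1m/d}\rfloor,\qquad t=2^{-n},\qquad\eta=\frac1{80(d+1)}.$$
Define heights $u_j=\mathrm{sgn}(j)\,t\,((1+\eta)^{|j|}-1)$ for $|j|\le J$, where $J=O(dn)$ is the first index with $u_J\ge1$. They satisfy
$$0<u_{j+1}-u_j\le\eta(|u_j|+t).\tag{1}$$
Let $V$ always denote the set of unit affine functions consistent with the labels seen so far. The algorithm performs the following steps, stopping early if its budget runs out.

1. Label $\lceil m/2\rceil$ random examples. If all labels agree, output that constant. Otherwise fix $g\in V$, a negative example $q$ and a positive example $p$.

2. Draw a fresh unlabeled sample of size $n$. For each sample point $x$ and each $j$, let $z_j$ be a point nearest to $x$ in
$$\{z\in S:|g(z)-g(x)-u_j|\le\eta|u_j|\},$$
skipping $j$ if this set is empty. Find a pool example $y_j$ within distance $\eta t$ of $z_j$. One exists almost surely because $z_j\in S$. The *ladder* of $x$ is the list $q,y_{-J},\dots,y_J,p$.

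3. Call a sample point $x$ *open* if two members of $V$ label it differently and some $f'\in V$ has $|f'(x)|>t$. Perform $\lceil2\log_2n\rceil$ rounds, or stop when no point is open. In each round, draw $2d+2$ open points independently and uniformly. Then *measure* each of them: find, by label requests, two consecutive entries of its ladder labeled $-,+$.

4. Output any member of $V$.

*The number of labels.* Let $Z$ be the set of all entries of all ladders, so $|Z|=O(dn^2)$. To measure $x$, consider the distinct labelings of $Z$ by members of $V$, and predict each entry of the ladder by majority vote among them. The prediction is $-$ at $q$ and $+$ at $p$, so some consecutive pair is predicted $-,+$. Request both labels. If both predictions are right, we are done. Otherwise the number of labelings has at least halved, and we try again.

There are at most $(d+1)\log_2(|Z|+1)$ failed attempts over the entire run. Step 3 therefore uses $O(d\log(2dn))$ labels. This fits in the budget when $c_1$ is small and $m$ is large.

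*The accuracy of a measurement.* Let $\kappa$ be as in Definition 2, and take $m$ large enough that $t\le\kappa$. By Lemma 2, we may assume that after Step 1 every $f'\in V$ satisfies $\|f'-f\|\le\eta\kappa/2$. Since $f$ has a zero in $S$, this excludes the constant functions, so both labels have been seen. Put $s(x)=|f(x)|+t$. We claim that once $x$ has been measured,
$$|f'(x)-f(x)|\le\frac{s(x)}{4(d+1)}\qquad\text{for all }f'\in V.\tag{2}$$

Since $x$ was open, some member of $V$ disagreed with $f$ on it, so $|f(x)|\le\eta\kappa$. Suppose $|u_j|\le\kappa$. The point $z$ given by (ii) for $u=u_j$ satisfies
$$|g(z)-g(x)-u_j|\le\|g-f\|\,|z-x|\le\eta|u_j|.$$
Thus $j$ is not skipped, and $|z_j-x|\le|u_j|/\kappa$. Every $f'\in V$ has $\|f'-g\|\le\eta\kappa$, and therefore
$$|f'(y_j)-f'(x)-u_j|\le2\eta(|u_j|+t)\qquad\text{when }|u_j|\le\kappa.\tag{3}$$

Next suppose $|u_j|\ge\kappa/2$ and $j$ is not skipped. Since $|z_j-x|\le2$,
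$$|f(y_j)-u_j|\le|f(x)|+\eta|u_j|+2\|f-g\|+\eta t\le7\eta|u_j|,$$
so the label of $y_j$ is the sign of $u_j$. By (1) and symmetry, there are heights in both $[\kappa/2,\kappa]$ and $[-\kappa,-\kappa/2]$. It follows that the pair found by the measurement is $y_j,y_{j+1}$ for some $j$ with $|u_j|,|u_{j+1}|\le\kappa$.

Write $s_j=|u_j|+t$. Every $f'\in V$ now has $f'(y_j)<0\le f'(y_{j+1})$. By (1) and (3), this gives $|f'(x)+u_j|\le5\eta s_j$. Applying this to $f$ itself shows that $s_j\le s(x)+5\eta s_j$, so $s_j\le2s(x)$. Hence $|f'(x)-f(x)|\le20\eta\,s(x)$, which is (2).

*The progress of a round.* Say that $x$ is *covered* by a list of points if
$$(x,1)=\sum_l a_l\,(x_l,1),\qquad |a_l|\,s(x_l)\le s(x)\ \text{ for all } l,$$
where the sum uses at most $d+1$ points of the list.

If these points have been measured, then (2) gives $|f'(x)-f(x)|\le s(x)/4$ for all $f'\in V$. Such an $x$ is not open. Indeed, if some member of $V$ disagrees with $f$ on $x$, then $|f(x)|\le s(x)/4$. This means $|f(x)|\le t/3$, and then every member has $|f'(x)|\le2t/3$.

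Among any $d+2$ points, one is covered by the others. To see this, take a nontrivial dependence $\sum_l b_l(x_l,1)=0$ and solve for the point that maximizes $|b_l|s(x_l)$. Consequently, in any list, at most $d+1$ entries fail to be covered by the remaining entries.

Apply this to the $2d+2$ points drawn in a round together with one more independent open point. By symmetry, the extra point is uncovered with probability at most $(d+1)/(2d+3)<1/2$. Each round therefore at least halves the expected number of open points. With probability at least $1-1/n$, none remain after Step 3.

*The error.* If no point is open, the output labels correctly every sample point with $|f(x)|>t$. Apply the VC bound to the error regions of members of $C$, intersected with $\{|f|>t\}$. With probability at least $1-1/n$, the error is at most $O(d\log n/n)+\mu_f(t)$. For large $m$ this gives the stated bound with $c=c_1/2$. The total failure probability is at most $2/n$ plus that of Lemma 2, which is at most $e^{-m/\gamma}$ for a suitable $\gamma$. ∎

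**Note:** The first term is optimal, by the counting argument of Kulkarni, Mitter and Tsitsiklis [14]. Take the uniform distribution on the sphere and a uniformly random homogeneous target. Given the pool and its random bits, a learner has at most $2^m$ possible outputs. Each has error at most $\epsilon$ for at most an $O(\epsilon)^{d-1}$ fraction of targets. For $\epsilon=2^{-2m/(d-1)}$, the average success probabilities are thus summable in $m$, so the success probability tends to zero for almost every target.

**Note:** The theorem also applies after a feature map. Suppose the support is a cube, and the target is a polynomial of degree at most $k$. Suppose its zero set in the cube is nonempty, lies in the interior, contains no critical point, and determines the polynomial up to scale among those of degree at most $k$. Then the target is transversal in the space of monomials. Ellipsoids inside the cube are an example.

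### 4.2 Spheres and Convex Bodies

Let $U$ be the uniform distribution on $S$. For a nondecreasing function $\Psi:[0,\infty)\to[1,\infty)$, consider the following condition: for some $a\in(0,1]$,
$$\Psi(u)\ge\exp\big((\ln\ln u)^a\big)\qquad\text{for all large }u.\tag{4}$$

**Theorem 4.2** *Let $S$ be as in Lemma 1. Let $D$ have support $S$ and density $\rho$ with respect to $U$. If $\mathbb E_D\Psi(\rho)<\infty$ for some $\Psi$ satisfying (4), then $(C,D)$ is learnable at an exponential rate, with active sample complexity*
$$O\big(d\,(2\ln(1/\epsilon))^{1/a}\big)+\gamma(f,D)\ln(e/\delta).$$
*In particular, if $\int\rho\ln\rho\,dU<\infty$, then $O(d\log(1/\epsilon))+\gamma(f,D)\ln(e/\delta)$ labels suffice.*

**Proof:** We use the algorithm of Theorem 4.1. If $f\ge0$ on $S$ or $f\le0$ on $S$, the label is almost surely constant, and Step 1 outputs that constant.

Otherwise $f$ is transversal by Lemma 1, and $U\{|f|\le t\}\le At$ for a constant $A$. Let $B=\mathbb E_D\Psi(\rho)$. Splitting the slab according to whether $\rho\le t^{-1/2}$ gives
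$$\mu_f(t)\le A\sqrt t+B/\Psi(t^{-1/2}).$$
Put $k=cm/d$ and $t=2^{-2^k}$. For large $m$ we have $\ln\ln(t^{-1/2})\ge k/2$. The bound of Theorem 4.1 is then at most
$$(1+A+B)\exp\big(-(k/2)^a\big)\le\exp\big(-\tfrac12(k/2)^a\big).$$
This is at most $\epsilon$ once $k\ge2(2\ln(1/\epsilon))^{1/a}$. For the last statement, take $\Psi(u)=\max(1,\ln u)$ and $a=1$. ∎

### 4.3 Polytopes

On a polytope, no integrability condition is needed. The proof shoots rays to faces of decreasing dimension, a device familiar from Meiser's point location algorithm [15], and chooses random pivots as in quickselect.

**Theorem 4.3** *Let the support $S$ of $D$ be a convex polytope, and suppose that every hyperplane has mass zero. Then some algorithm, which may depend on $D$, has active sample complexity $A_S\log(2/(\epsilon\delta))$ for all targets, where $A_S$ depends only on $S$.*

**Proof:** Fix $\tau>0$. To *query* a point $z\in S$, request the label of a pool example within distance $\tau$ of it. Call the label $+$ *valid* at $z$ if $f(z)\ge-\tau$, and the label $-$ valid if $f(z)\le\tau$. Queries return valid labels. Call $z$ *clear* if $|f(z)|>\tau$. A valid label at a clear point is correct.

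We claim that for each face $F$ of $S$, including $S$ itself, and each $\alpha>0$, there is a randomized procedure with the following properties. Given a list of $N$ points of $F$, it assigns valid labels to some of them. In expectation it leaves at most $\alpha N$ clear points unlabeled. Its number of queries is bounded in terms of $F$ and $\alpha$ alone.

We use induction on $\dim F$. A vertex takes one query. Otherwise, repeat the following round $\lceil8/\alpha^2\rceil$ times.

- Choose a pivot $x^*$ uniformly from the list, query it, and give its label to all its copies.
- For every other $x$, let $z(x)$ be the last point of $F$ on the ray from $x^*$ through $x$. Assign $z(x)$ to a facet of $F$ containing it.
- Run the procedure for each facet on its assigned points, with parameter $\alpha^2/8$.
- If $z(x)$ receives the same label as $x^*$, give that label to $x$.

The last step assigns a valid label because $x$ lies between $x^*$ and $z(x)$.

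Suppose $rN$ clear points are unlabeled when a round starts. At least $r^2N^2/4$ ordered pairs $(x^*,x)$ of them have equal signs and $|f(x)|\ge|f(x^*)|$. For such a pair, either $x=x^*$, or $z(x)$ is clear and has the same sign as $x^*$. So if $x^*$ is the pivot, $x$ is labeled unless the clear point $z(x)$ is left unlabeled. The expected decrease in $r$ is therefore at least $r^2/4-\alpha^2/8$. By Jensen's inequality, $\mathbb Er$ falls by at least $\alpha^2/8$ in every round that starts with $\mathbb Er>\alpha$. This proves the claim.

Now draw $n$ examples, and choose $\tau$ with $\sup_f\mu_f(\tau)\le n^{-2}$. Such a $\tau$ exists: otherwise compactness gives a unit $f$ with $\mu_f(t)\ge n^{-2}$ for all $t>0$, and hence a hyperplane of positive mass. With probability at least $1-1/n$, all the examples are clear. Apply the procedure for $S$ with $\alpha=1/2$ to the examples still unlabeled, $\lceil2\log_2n\rceil$ times. Except with further probability $1/n$, this labels all of them correctly.

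Output a consistent separator. By the VC bound, its error is $O(d\log n/n)$ with overall probability at least $1-3/n$. The number of labels is at most a constant depending on $S$ times $\log n$. Doubling budgets as before completes the proof. ∎

### 4.4 Lower Bounds

Our construction nests hard problems along a tree, as in [1, Theorem 4.5]. Each node uses Dasgupta's example of points in convex position, one of which is positive [5, 6]. Because the whole sphere can be queried, that example alone is easy. We therefore also hide the *size* of the tilt that cuts off the positive point. Arbitrarily small tilts appear in a lower bound of [16], for a fixed $\epsilon$ and a distribution with mass on a hyperplane. Here we need a single distribution that has a density and is hard at infinitely many scales.

Let $S$ be the unit sphere or the unit ball, with $d\ge3$. In the construction we do not normalize affine functions. Level $k\ge1$ has three parameters: an integer $m_k\ge1$, a mass $0<\ell_k\le2^{-k-1}$ and a radius $r_k$. Starting from $R_0=1/4$, put
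$$n=n_k=32m_k,\quad M=2^n,\quad\beta=\frac1{2n^2},\quad\sigma_s=\frac{R_{k-1}}{(16n^2)^s}\ \ (1\le s\le M),\quad R_k=\frac{\sigma_M\beta}8.$$
We require that the radii decrease and that $0<r_k\le R_k$.

*The tree.* The root is the last coordinate function. Let $f$ be a node at depth $k-1$, within distance $1/4$ of the root. Its hyperplane is within $1/3$ of the origin, so its intersection with the sphere contains a circle of radius at least $\sqrt8/3$. Choose equally spaced points $x_1,\dots,x_n$ on this circle. They are more than $3/n$ apart. Let
$$g_i(x)=\langle x,x_i\rangle-1+\beta.$$
Then $g_i(x_i)=\beta$ and $g_i\ge-2$ on $S$. If $x\in S$ and $g_i(x)>-\beta$, then $|x-x_i|<\sqrt2/n$. Thus each $x\in S$ has $g_i(x)>-\beta$ for at most one $i$, which we call the *exceptional index* of $x$.

The children of $f$ are the $nM$ functions $f+\sigma_sg_i$. Each is within $R_{k-1}/2$ of $f$, and $R_k\le R_{k-1}/2$. Hence all descendants of a node at depth $k$ lie within $R_k$ of it. In particular, all nodes lie within $1/4$ of the root. Each infinite branch converges to a target $f^*$, which is transversal by Lemma 1.

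*The distribution.* The *spots* of $f$ are the sets $\{x\in S:|x-x_j|\le r_k\}$ for $j=1,\dots,n$. Let $N_{k-1}$ be the number of nodes at depth $k-1$. Let $D_k$ be the average of the uniform distributions on their $N_{k-1}n_k$ spots. All these spots have the same $U$-measure, which we write as $1/H_k$, so $D_k$ has density at most $H_k$. Define
$$D=\Big(1-\sum_k\ell_k\Big)U+\sum_k\ell_kD_k,\qquad\epsilon_k=\frac{\ell_k}{2N_{k-1}n_k}.$$
The distribution $D$ has a density $\rho\ge1/2$.

**Lemma 3** *Choose $f^*$ by following uniformly random children from the root. An algorithm that requests at most $2m_k$ labels achieves error less than $\epsilon_k$ with probability at most $1/8$.*

**Proof:** Condition on the pool, on the algorithm's random bits, and on the ancestor $f$ of $f^*$ at depth $k-1$. The next choice $(i,s)$ is uniform, and on $S$ we have
$$|f^*-f-\sigma_sg_i|\le2R_k\le\sigma_s\beta/4.\tag{5}$$

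On the spot around $x_j$ we have $|f|\le5r_k/4\le\sigma_s\beta/4$ and $|g_i-g_i(x_j)|\le r_k\le\beta/8$. Since $g_i(x_i)=\beta$ and $g_i(x_j)\le-\beta$ for $j\ne i$, the target is positive on spot $i$ and negative on the other spots of $f$. A classifier with error less than $\epsilon_k$ is correct on more than half of each spot, and so it identifies $i$. We may therefore regard the output as a guess of $i$.

The intervals $[\sigma_s\beta/2,3\sigma_s]$, for $1\le s\le M$, are disjoint. Call $s$ the *exceptional scale* of $x$ if its interval contains $f(x)$. When $i$ is not the exceptional index of $x$, (5) gives
$$-3\sigma_s\le f^*(x)-f(x)\le-\sigma_s\beta/2.$$
If, in addition, $s$ is not the exceptional scale of $x$, then $x$ is positive exactly when $f(x)>3\sigma_s$.

Consider the *ideal run*, in which every request is answered by this last rule. It does not depend on $i$. The real run coincides with it unless $i$ or $s$ is exceptional for some request of the ideal run.

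The probability that $i$ is exceptional for such a request, or is the ideal run's guess, is at most $(2m_k+1)/n\le3/32$. The algorithm's entire decision tree contains fewer than $2^{2m_k}$ requests. The probability that $s$ is exceptional for any of them is therefore at most $2^{2m_k}/M\le1/32$. Adding the two bounds proves the lemma. ∎

To pass to a single target, suppose that a level-$k$ success probability averages at most $1/4$ over the random branch, for every $k$. By Markov's inequality, it is at most $1/2$ on a set of branches of measure at least $1/2$. By the reverse Fatou lemma, some branch belongs to infinitely many of these sets. Thus *some fixed target makes the algorithm fail with probability at least $1/2$ at infinitely many levels.*

**Theorem 4.4** *(a) Let $S$ be the unit sphere or ball, with $d\ge3$. There is a distribution on $S$ with density at least $1/2$ such that every algorithm has a transversal target $f$ with the following property. For infinitely many $m$,*
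$$\mu_f\big(2^{-2^{96m}}\big)\le2^{-m},$$
*and yet with probability at least $1/2$ the error after $m$ labels is at least $m^{-1-o(1)}$.*

*(b) For every $d$ divisible by $4$, there is a compactly supported distribution in $\mathbb R^d$ for which the same conclusion holds with $384m/d$ in place of $96m$.*

**Proof:** Let $K=1$ in part (a) and $K=d/4$ in part (b). Put $n_0=0$, and take
$$r_k=R_k,\qquad\ell_k=2^{-k-1}\,2^{-2^{n_{k-1}}}.$$
With the earlier levels fixed, $\epsilon_k$ is a constant divided by $m_k$, and $\log H_k=O(2^{n_k}\log n_k)$. We can therefore choose $m_k>m_{k-1}$ so large that
$$H_k\le2^{2^{2n_k}},\qquad\frac{\epsilon_k}{2K}\ge(Km_k)^{-1-1/k}.$$

For any branch target $f$, now normalized, there is a constant $A$ such that $\mu_f(t)\le AH_kt+\sum_{j>k}\ell_j$ for all $k$ and $t$. Hence, for large $k$,
$$\mu_f\big(2^{-2^{3n_k}}\big)\le2\cdot2^{-2^{n_k}}\le2^{-Km_k}.\tag{6}$$
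Part (a) follows from Lemma 3 with $m=m_k$.

For (b), perform the construction on the sphere in $\mathbb R^3$. Split $\mathbb R^d$ into $K$ blocks of four coordinates, and embed a copy of the sphere in each block by $x\mapsto(x,1)/\sqrt2$. Join the north pole $e_3$ of each copy to the origin by a segment. Put mass $1/2$ uniformly on the segments, and put a copy of $D$ with weight $1/(2K)$ on each sphere.

Choose independent branch targets $f_1,\dots,f_K$. Each has $f_b(e_3)\in[1/2,3/2]$. There is a unique affine function $F$ on $\mathbb R^d$ that equals $-1$ at the origin and equals $f_b/f_b(e_3)$ on sphere $b$. It vanishes at the midpoint of every segment, so labels on the segments carry no information.

We check that $F$ is transversal. Condition (ii) holds on each sphere and each segment. An affine function vanishing at the zeros of $F$ in the support equals $c_bF$ on sphere $b$, for some constant $c_b$. Since it vanishes at the midpoint of segment $b$, its value at the origin is $-c_b$. All the $c_b$ are therefore equal, which gives (i). The estimate (6) holds for $F$ as well, because normalization and the segments change only $A$.

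Let $m=Km_k$. If the error after $m$ labels is below $\epsilon_k/(2K)$, then the conditional error on every sphere is below $\epsilon_k$. Moreover, at least $K/2$ spheres receive at most $2m_k$ requests. For a given sphere, Lemma 3 bounds by $1/8$ the probability of having both so small an error and so few requests: simulate everything outside that sphere, and stop if the request limit would be exceeded. The overall success probability is thus at most $(K/8)/(K/2)=1/4$. Passing to a single target, and noting that $3n_k=384m/d$, proves (b). ∎

The same construction gives the converse of Theorem 4.2.

**Theorem 4.5** *Let $S$ be the unit sphere or ball, with $d\ge3$. Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing, and suppose that (4) fails for every $a\in(0,1]$. Then there is a distribution $D$ on $S$ with density $\rho\ge1/2$ and $\mathbb E_D\Psi(\rho)<\infty$ such that $(C,D)$ is not learnable at an exponential rate.*

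**Proof:** At level $k$, the hypothesis lets us choose an arbitrarily large number $H$ with
$$\Psi(H)\le\exp\big((\ln\ln H)^{1/k}\big)\le\ln H.$$
Set $m_k=\lfloor(\ln\ln H)/32\rfloor$ and $\ell_k=2^{-k-1}/\Psi(H)$, and choose $r_k$ so that $H_k=H$.

Keep the earlier levels fixed and let $H$ grow. Since $2^{n_k}\le(\ln H)^{\ln2}$, we have $\ln(1/R_k)=o(\ln H)$, whereas $r_k=O(H^{-1/d})$. The requirements on $r_k$ therefore hold for large $H$.

Let $E_k$ be the union of the level-$k$ spots, and put $H_0=1$. We have
$$U(E_k)\le N_{k-1}n_k/H,\qquad \ln(1/\epsilon_k)\le(\ln\ln H)^{1/k}+\ln n_k+O(1).$$
So we can also ensure that
$$H_{k-1}\,U(E_k)\,\Psi(H_k)\le2^{-k},\qquad m_k\ge\big(\ln(1/\epsilon_k)\big)^{k/2}.\tag{7}$$

By (7) and the Borel–Cantelli lemma, almost every point lies in only finitely many $E_k$. Outside all of them, $\rho\le1$. On the set of points that lie in $E_k$ and in no later $E_j$, we have $\rho\le H_k$, and this set has $D$-mass at most $\ell_k+H_{k-1}U(E_k)$. Therefore
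$$\mathbb E_D\Psi(\rho)\le\Psi(1)+\sum_k\big(2^{-k-1}+2^{-k}\big)<\infty.$$

By Lemma 3 and the observation following it, every algorithm has a target $f$ with $m(\epsilon_k/2,1/4,f)>m_k$ for infinitely many $k$. By (7), this exceeds every polylogarithmic bound. ∎

**Note:** The restriction to $d\ge3$ is necessary for the sphere. On a circle, separators are arcs, and unions of boundedly many intervals are learnable at an exponential rate under every distribution [1, 2].

## 5 Conclusions

The exponential rate for linear separators on the sphere needs very little of the uniform distribution. Once the support is the whole sphere, concentration of mass near the target costs only a double logarithm. Every density of finite entropy therefore admits the optimal leading term $O(d\log(1/\epsilon))$. Among integrability conditions, (4) marks exactly where the guarantee of an exponential rate ends.

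Two questions remain open. The first is whether the factor $d$ in front of the double logarithm is needed on the sphere itself, since our proof that it is necessary uses a different support. The second is to classify the convex bodies on which every positive density admits an exponential rate. Polytopes have this property, and balls of dimension at least three do not.
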